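# ONE TALLY IS ENOUGH: A SHORT PROOF OF THE SHOT BOUND FOR QUANTUM KERNEL MACHINES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A quantum device reveals a kernel entry one random bit, or shot, at a time. The main result of *One Shot Is a Gradient* (Anonymous, 2027) is that $\widetilde O(\min\{N\epsilon^{-4},\epsilon^{-6}\})$ shots recover the exact kernel SVM on $N$ examples to decision error $\epsilon$. Its proof analyzes a dual algorithm for the first branch and a primal algorithm with sequential tests for the second. We obtain both branches from one recursion. Run Pegasos, and let each example keep a running tally of its shots. The error of a tally has second moment at most $1/4$, and it enters the squared distance to the optimum only additively. At regularization $\lambda$ this gives $O(\min\{N(\lambda\epsilon)^{-4},(\lambda\epsilon)^{-6}\})$ shots, under the same assumptions and with no logarithmic factors. The proof uses the optimality condition of the SVM, the variance of a sum, and the expansion of a square.

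## 1 INTRODUCTION

A quantum kernel machine compares two data points through the squared overlap $K_{ij}$ of their quantum states (Schuld & Killoran, 2019; Havlíček et al., 2019). One circuit run, a *shot*, yields a bit with mean $K_{ij}$. The cost of training is the number of such bits needed to approximate the SVM that exact entries would give.

Gentinetta et al. (2024) bounded this cost by $O(\min\{N^2\epsilon^{-6},\epsilon^{-10}\})$, assuming that small margin errors do not disturb Pegasos (Shalev-Shwartz et al., 2011). Anonymous (2027), called the *source paper* below, needs no such assumption. Its main result, announced in its abstract and stated as its Eq. 19, is that

$$Q=\widetilde O\big(\min\{N\epsilon^{-4},\ \epsilon^{-6}\}\big) \tag{1}$$

shots suffice, at fixed regularization and with constant success probability. The first branch comes from Raw-Shot Coordinate Ascent (RSCA) on the dual. The second comes from Aggregate-Margin-Oracle (AMO) Pegasos, which tests each margin with a confidence sequence. Each method has its own convergence proof and its own passage from objective gap to decision error. Does the minimum in Eq. 1 need two arguments?

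One is enough. Pegasos needs $T\asymp(\lambda\epsilon)^{-2}$ rounds, in which it visits at most $\min\{N,T\}$ examples. The unnormalized margin of an example is a growing sum of at most $T$ signed kernel entries. With $T$ shots per term, that sum is known to within a constant, and a constant error turns out to be harmless. If each example remembers its sum, training costs $\min\{N,T\}\,T^2$ shots, which is Eq. 1.

The ingredients are old. Kernel solvers routinely store running margins (Cotter et al., 2012), and Clarkson et al. (2012) accumulate unbiased kernel estimates for each example. Without noise, our recursion gives the familiar distance bound for strongly convex stochastic gradient descent (Nemirovski et al., 2009; Rakhlin et al., 2012), written in the style of Novikoff (1962) and Blackwell (1956). What we add is the observation that these pieces prove all of Eq. 1 at once. Appendix A gives detailed credit.

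Our contributions are:

- **One proof for both branches.** A single recursion proves Eq. 1 with no projection, iterate averaging, objective-gap bound, exponential inequality, or sequential test (Appendices B.1 and B.2).
- **No loss of strength.** The oracle, error measure, and powers of $\lambda$ are those of the source paper. The logarithms disappear, and the shot count holds on every run (Theorem 1).
- **The method-specific guarantees.** For completeness we also prove the source paper's two convergence theorems with their original constants (Theorems 2 and 3). These proofs condense standard arguments, and Theorem 1 uses neither.

## 2 Setting and oracle model

The data are $(x_i,y_i)_{i=1}^N$ with $y_i\in\{-1,+1\}$. The kernel $K(x,x')=\langle\phi(x),\phi(x')\rangle$ takes values in $[0,1]$. Write $z_i=y_i\phi(x_i)$, so that $\|z_i\|\le1$ and $\langle z_i,z_j\rangle=y_iy_jK_{ij}$. For $\lambda>0$, the target $w^\star$ is the minimizer of

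$$P(w)=\frac\lambda2\|w\|^2+\frac1N\sum_{i=1}^N\big(1-\langle w,z_i\rangle\big)_+ .$$

The dual objective is

$$D(\alpha)=\sum_i\alpha_i-\frac\lambda2\|w(\alpha)\|^2,\qquad w(\alpha)=\frac1\lambda\sum_i\alpha_iz_i,\qquad \alpha\in[0,1/N]^N,$$

and $\alpha^\star$ denotes a maximizer on this compact box. The *decision error* of $w$ is $\sup_x|\langle w-w^\star,\phi(x)\rangle|$. By Cauchy–Schwarz it is at most $\|w-w^\star\|$, which is the quantity we bound.

**Raw-shot oracle.** The learner names a pair $(i,j)$, possibly adaptively, and receives a bit $Z$. Given the pair and everything that happened earlier, $Z$ has mean $K_{ij}$. The cost $Q$ is the number of bits requested.

## 3 Running tallies as optimization primitives

### 3.1 Tally Pegasos

Kernelized Pegasos keeps a list $\mathcal H$ of the examples on which it has updated, with repetitions. In round $t$ it draws an example $i$ and compares $\sum_{j\in\mathcal H}y_iy_jK_{ij}$ with $\lambda(t-1)$. We replace this sum by a tally $c_i$ that is extended whenever $i$ is drawn.

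**Algorithm 1 (Tally Pegasos).** Start with $\mathcal H$ empty and all $c_i=0$. For $t=1,\dots,T$:

1. Draw $i=I_t$ uniformly from $\{1,\dots,N\}$, independently of the past.
2. For each entry $j$ of $\mathcal H$ not yet counted in $c_i$, take $T$ shots on $(i,j)$. For each outcome $Z$, add $y_iy_jZ/T$ to $c_i$.
3. If $c_i\le\lambda(t-1)$, set $a_t=1$ and append $i$ to $\mathcal H$. Otherwise set $a_t=0$.

Return $\widehat w=v_T/(\lambda T)$, where $v_t=\sum_{s\le t}a_sz_{I_s}$.

Repeated occurrences of an example in $\mathcal H$ count as separate entries. Each visited example stores its tally and its place in the list, so memory is $O(T)$ numbers. No estimate of an individual kernel entry is kept.

### 3.2 The two methods of the source paper

This subsection is needed only for Theorems 2 and 3. Put $B=1+1/\lambda$.

**RSCA.** Start at $\alpha_1=0$. In round $t$, draw $I_t$ uniformly and let $A=\sum_j\alpha_{t,j}\le1$. If $A=0$, set $\widehat g_t=1$. Otherwise draw $J$ with probabilities $\alpha_{t,j}/A$, take one shot $Z$ on $(I_t,J)$, and set $\widehat g_t=1-Ay_{I_t}y_JZ/\lambda$. Add $\gamma\widehat g_t$ to coordinate $I_t$ and clip it to $[0,1/N]$.

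**AMO.** The iterates are $w_1=0$ and $w_{t+1}=v_t/(\lambda t)$, with $I_t$ uniform. The action $a_t$ is meant to equal $\mathbf 1\{m_t<1\}$, where $m_t=\langle w_t,z_{I_t}\rangle$. If that value is known without measurement, AMO uses it. Otherwise it draws independent copies of

$$X=\frac1{\lambda(t-1)}\Big[d+\frac12\sum_jy_iy_j+k\,y_iy_J\Big(Z-\frac12\Big)\Big].$$

Here $i=I_t$ occurs $d$ times in the list, and $K_{ii}=1$ is assumed. The sum runs over the other $k$ entries, $J$ is uniform among them, and $Z$ is a shot on $(i,J)$. Thus $X$ has mean $m_t$ and takes two values at most $1/\lambda$ apart.

The samples feed a confidence sequence: intervals $[L_n,U_n]$ of vanishing width that contain $m_t$ for all $n$, except with a conditional probability $\delta_t$ chosen before sampling. Any such sequence will do, including the beta-mixture sequence used in the source paper (Robbins, 1970; Howard et al., 2021). Action $1$ is *permitted* when $U_n\le1+\tau$, and action $0$ when $L_n\ge1-\tau$. *Strict* AMO samples until it can take a permitted action. *Budgeted* AMO also stops after $R$ samples, and then takes action $1$ exactly when their mean is below one.

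## 4 Guarantees

All proofs are in Appendix B. The first theorem is the main result.

**Theorem 1 (Shot bound).** *For all $N,T\ge1$ and $\lambda>0$, Algorithm 1 takes at most $\min\{N,T\}\,T^2$ shots on every run, and*

$$\mathbb E\|\widehat w-w^\star\|^2\le\frac5{\lambda^2T}. \tag{2}$$

*Consequently, for every $\epsilon>0$, root-mean-square decision error $\epsilon$ is attained with*

$$Q=O\Big(\min\Big\{\frac N{\lambda^4\epsilon^4},\ \frac1{\lambda^6\epsilon^6}\Big\}\Big) \tag{3}$$

*shots, with an absolute implied constant. The same order of shots gives decision error at most $\epsilon$ with any fixed probability below one.*

The proof follows the vector $u_t=v_t-\lambda tw^\star$. The hinge rule is monotone, so in expectation a round adds to $\|u_t\|^2$ at most $4$ for the step itself, plus twice the absolute error of the tally. That error has mean at most $1/2$. Hence $\mathbb E\|u_T\|^2\le5T$.

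With $\lambda$ restored, the branches of the source paper are $O((1+\lambda)^2N(\lambda\epsilon)^{-4})$ and $\widetilde O((\lambda\epsilon)^{-6})$, so Eq. 3 implies both. Table 1 compares the arguments.

Table 1: Shots to decision error $\epsilon$ at fixed $\lambda$, and what each proof uses.

| Analysis | Shots | Ingredients |
|---|---|---|
| Gentinetta et al. (2024) | $O(\min\{N^2\epsilon^{-6},\epsilon^{-10}\})$ | Pegasos rate; an unproved robustness assumption |
| Anonymous (2027) | $\widetilde O(\min\{N\epsilon^{-4},\epsilon^{-6}\})$ | duality; two convergence proofs; two gap-to-error conversions; coverage and stopping bounds for a confidence sequence |
| Theorem 1 | $O(\min\{N\epsilon^{-4},\epsilon^{-6}\})$ | optimality condition; one variance bound; one recursion |

**Method-specific guarantees.** The next two statements are Theorems 1 and 2 of the source paper.

**Theorem 2 (RSCA; Anonymous, 2027).** *With $\gamma=1/(B\sqrt{NT})$, the average $\bar\alpha$ of $\alpha_1,\dots,\alpha_T$ satisfies $\mathbb E[D(\alpha^\star)-D(\bar\alpha)]\le B\sqrt{N/T}$. With probability at least $1-\rho$,*

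$$D(\alpha^\star)-D(\bar\alpha)\le B\sqrt{N/T}+2B\sqrt{2\log(1/\rho)/T}.$$

*Every feasible $\alpha$ has $D(\alpha^\star)-D(\alpha)\ge\frac\lambda2\|w(\alpha)-w^\star\|^2$. Thus $O(B^2[N+\log(1/\rho)]/(\lambda^2\epsilon^4))$ shots give decision error $\epsilon$ with probability at least $1-\rho$.*

**Theorem 3 (AMO; Anonymous, 2027).** *Let $\tau>0$, and suppose that $\sum_t\delta_t\le\rho$ on every run. Under strict AMO, the average $\bar w$ of $w_1,\dots,w_T$ satisfies*

$$\mathbb E[P(\bar w)-P(w^\star)]\le\frac{2(1+\log T)}{\lambda T}+\tau+\frac{B\rho}T.$$

*Under budgeted AMO, the same holds with $1/(2\lambda\sqrt R)$ added to the right side.*

## 5 Limitations

The simplification of Eq. 1 comes from choosing an algorithm that is easier to analyze. Algorithm 1 does not certify individual hinge decisions, and its success probability comes from Markov's inequality. Logarithmic dependence on $1/\rho$ is supplied by Theorem 2. We claim no new idea in the proofs of Theorems 2 and 3. The source paper's other results are not reproved here: the stopping times and margin-adaptive rates of strict AMO, the control variates, and the lower bound for a single decision. We ran no experiments and make no claim about practical performance.

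## 6 Conclusion

Both branches of the shot bound are the product of three factors: $\min\{N,T\}$ visited examples, $T$ list entries, and $T$ shots per entry. The count suffices because Pegasos tolerates a constant error in its unnormalized margins, even when that error is correlated with its own past. Each example can therefore keep all its shots in one running sum.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

Sections 2 and 3 give all assumptions and algorithms. Appendix B gives the proofs, which invoke no result of the source paper.

## A Expanded related-work comparison

**Two algorithms versus one.** The only earlier proof of Eq. 1 that we know is that of the source paper (its Appendices B, D.1, D.2, and D.4–D.7). It can be shortened by giving AMO a fixed number of samples per round and dropping the tests. Even then it needs two algorithms, two convergence proofs, and two conversions from gap to distance, because AMO discards its samples after each round and its bound does not improve for small $N$.

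**What we take from the source paper.** The problem and the rate are due to that paper. It also notes that each branch spends about $T^2$ shots per coordinate or per round, which suggested a common proof. Its budgeted analysis charges a wrong action to the error of the margin estimate, as our Eq. 6 does. Its experimental baseline, cached termwise Pegasos, is close to Algorithm 1 but reuses one estimate per pair. Algorithm 1 measures a repeated list entry afresh, so the errors within a tally are orthogonal.

**Stored and noisy margins.** Cotter et al. (2012, Section 3.3) describe the standard practice of updating stored margins with exact kernel values. Clarkson et al. (2012) feed unbiased estimates into multiplicative weights, for hard-margin and $L_2$-SVM problems. Dai et al. (2014) bound the noise in kernel sums as a martingale and insert it into a distance recursion, for smooth losses. Gentinetta et al. (2024, Table 1) record $O(\min\{N\epsilon^{-2},\epsilon^{-4}\})$ as the cost of Pegasos with exact entries. Theorem 1 shows that shot noise multiplies this by only $O(\epsilon^{-2})$.

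**The recursion.** With exact subgradients, Eq. 2 is Lemma 1 of Rakhlin et al. (2012) up to the constant. Rescaling by powers of $t$ so that the recursion telescopes is the device of Lacoste-Julien et al. (2012). Those results require conditionally unbiased subgradients, which a thresholded and reused tally does not provide. Equation 6 replaces that hypothesis by the monotonicity of the hinge subdifferential.

## B PROOFS

### B.1 The optimality condition

Put $g_i=1-\langle w^\star,z_i\rangle$. The following is the usual optimality condition of the SVM.

**Lemma B.1.** *There is $a^\star\in[0,1]^N$ such that*

$$\lambda w^\star=\frac1N\sum_ia_i^\star z_i,\qquad (a-a_i^\star)\,g_i\le0\quad\text{for all } i \text{ and all } a\in[0,1]. \tag{4}$$

*In particular, $\|\lambda w^\star\|\le1$.*

*Proof.* Take $a^\star=N\alpha^\star$ and $w^\circ=w(\alpha^\star)$. Since $\partial_iD(\alpha^\star)=1-\langle w^\circ,z_i\rangle$, maximality in each coordinate gives Eq. 4 with $w^\circ$ in place of $w^\star$. Consider the quadratic

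$$w\mapsto\frac\lambda2\|w\|^2+\frac1N\sum_ia_i^\star\big(1-\langle w,z_i\rangle\big).$$

Because $r_+=\max_{a\in[0,1]}ar$, it is at most $P$ everywhere and equals $P$ at $w^\circ$. Its unique minimizer is $w^\circ$. Hence $w^\circ$ is the unique minimizer of $P$. ∎

### B.2 The shot bound

*Proof of Theorem 1.*

**Cost.** At most $\min\{N,T\}$ distinct examples are drawn. Each counts at most $T$ list entries, once each, at $T$ shots per entry.

**Noise.** Let $C_t$ be the tally tested in round $t$, and let $\xi_t=C_t-\langle v_{t-1},z_{I_t}\rangle$ be its error. Condition on $I_t=i$, which does not change the law of the earlier rounds. Then $\xi_t$ is the sum of $y_iy_j(Z-K_{ij})/T$ over the at most $T^2$ shots added to $c_i$ so far. The pair of each shot, and the tally that receives it, are fixed before the shot is taken. The terms are therefore martingale differences, each of conditional variance at most $1/(4T^2)$. Their variances add, so

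$$\mathbb E\xi_t^2\le\tfrac14,\qquad\text{and hence}\qquad \mathbb E|\xi_t|\le\tfrac12. \tag{5}$$

**Signs.** Let $u_t=v_t-\lambda tw^\star$. With $i=I_t$, the definitions give

$$\langle u_{t-1},z_i\rangle=\big[C_t-\lambda(t-1)\big]+\lambda(t-1)g_i-\xi_t .$$

Multiply by $a_t-a_i^\star\in[-1,1]$. The first product is nonpositive, because $a_t=0$ when the bracket is positive and $a_t=1$ otherwise. The second is nonpositive by Eq. 4. So on every run, however $\xi_t$ depends on the past,

$$(a_t-a^\star_{I_t})\langle u_{t-1},z_{I_t}\rangle\le|\xi_t|. \tag{6}$$

**Square.** The step $u_t-u_{t-1}=a_tz_{I_t}-\lambda w^\star$ has norm at most $2$. Since $I_t$ is uniform and independent of $u_{t-1}$, Eq. 4 gives $\mathbb E\langle u_{t-1},\lambda w^\star\rangle=\mathbb E[a^\star_{I_t}\langle u_{t-1},z_{I_t}\rangle]$. By Eqs. 6 and 5,

$$\mathbb E\|u_t\|^2-\mathbb E\|u_{t-1}\|^2\le2\,\mathbb E\big[(a_t-a^\star_{I_t})\langle u_{t-1},z_{I_t}\rangle\big]+4\le5 .$$

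As $u_0=0$ and $u_T=\lambda T(\widehat w-w^\star)$, summing over $t$ proves Eq. 2.

For Eq. 3, return $w=0$ if $\lambda\epsilon\ge1$, since then $\|w^\star\|\le\epsilon$. Otherwise take $T=\lceil5/(\lambda\epsilon)^2\rceil\le6/(\lambda\epsilon)^2$. For success probability $1-\zeta$, replace $\epsilon$ by $\epsilon\sqrt\zeta$ and apply Markov's inequality to the squared error. ∎

This completes the proof of the main result. The remaining subsections concern the methods of Section 3.2.

### B.3 RSCA

*Proof of Theorem 2.* The proof of Lemma B.1 shows that $w(\alpha^\star)=w^\star$. Expanding the quadratic $D$ at $\alpha^\star$ gives

$$D(\alpha^\star)-D(\alpha)=\sum_i(\alpha_i^\star-\alpha_i)g_i+\frac\lambda2\|w(\alpha)-w^\star\|^2 .$$

Each term of the sum is nonnegative by Eq. 4, which proves the bound for feasible $\alpha$.

Let $V_t=N\widehat g_t\,(\alpha^\star_{I_t}-\alpha_{t,I_t})$. Since $|\widehat g_t|\le B$, also $|V_t|\le B$. Clipping cannot increase the distance to $\alpha^\star$, so

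$$\|\alpha_{t+1}-\alpha^\star\|^2\le\|\alpha_t-\alpha^\star\|^2-2\gamma V_t/N+\gamma^2B^2 .$$

Summing, and using $\|\alpha^\star\|^2\le1/N=T\gamma^2B^2$, yields $\frac1T\sum_tV_t\le1/(\gamma T)=B\sqrt{N/T}$.

Given the past and $I_t$, the mean of $\widehat g_t$ is $\partial_{I_t}D(\alpha_t)$. So the mean of $V_t$ given the earlier rounds is $\mu_t=\langle\nabla D(\alpha_t),\alpha^\star-\alpha_t\rangle$. Concavity gives $\mu_t\ge D(\alpha^\star)-D(\alpha_t)$, and then

$$D(\alpha^\star)-D(\bar\alpha)\le B\sqrt{N/T}+\frac1T\sum_t(\mu_t-V_t).$$

The last sum has mean zero, which proves the bound in expectation. By Azuma's inequality (Azuma, 1967), a sum of $T$ martingale differences of absolute value at most $c$ exceeds $c\sqrt{2T\log(1/\rho)}$ with probability at most $\rho$. Taking $c=2B$ proves the tail bound. That bound is at most $\lambda\epsilon^2/2$ once

$$T\ge\frac{4B^2}{\lambda^2\epsilon^4}\Big(\sqrt N+2\sqrt{2\log(1/\rho)}\Big)^2,$$

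and each round takes at most one shot. ∎

### B.4 AMO

*Proof of Theorem 3.* Let $s_t=(1-m_t)_+-a_t(1-m_t)$. This is $0$ if $a_t=\mathbf 1\{m_t<1\}$, and $|1-m_t|\le B$ otherwise. A permitted action has $s_t\le\tau$ whenever the interval contains $m_t$. Hence strict AMO has $\sum_t\mathbb Es_t\le T\tau+B\rho$.

For budgeted AMO, imagine that each sampling round continues to $R$ samples, with mean $\bar X$. An action forced by the cap is wrong only if $1$ lies between $\bar X$ and $m_t$. The cap therefore adds at most $\mathbb E|\bar X-m_t|\le1/(2\lambda\sqrt R)$ per round to the bound above.

Let $P_i(w)=\frac\lambda2\|w\|^2+(1-\langle w,z_i\rangle)_+$. Put $p=\lambda(w_t-w^\star)$ and $q=a_tz_{I_t}-\lambda w^\star$. The hinge term of $P_{I_t}(w)$ is at least $a_t(1-\langle w,z_{I_t}\rangle)$, with excess $s_t$ at $w=w_t$. Completing the square gives

$$P_{I_t}(w_t)-P_{I_t}(w^\star)\le s_t+\frac{\|p-q\|^2-\|q\|^2}{2\lambda}. \tag{7}$$

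Again write $u_t=v_t-\lambda tw^\star=(t-1)p+q$, and set $\Phi_t=\|u_t\|^2/t$ and $\Phi_0=0$. Then $\Phi_{t-1}=(t-1)\|p\|^2$, and expanding $\Phi_t$ shows that

$$\|p-q\|^2-\|q\|^2=\Phi_{t-1}-\Phi_t+\|p-q\|^2/t .$$

Since $\|p-q\|=\|\lambda w_t-a_tz_{I_t}\|\le2$, these terms sum over $t\le T$ to at most $4(1+\log T)$. The left side of Eq. 7 has expectation $\mathbb E[P(w_t)-P(w^\star)]$, because $I_t$ is uniform and independent of $w_t$. Averaging Eq. 7 over $t$ and using the convexity of $P$ finishes the proof. ∎
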